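# The Hard Core of a Noisy Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unregularized convex risk minimization splits a sample into a hard core, where predictions stay bounded, and a remainder, which is fit perfectly. This paper asks how large the hard core is. For uniformly random labels and any finite class of weak learners, an example lies in the hard core exactly as often as it is spanned by a random half of the other examples. This yields a law of large numbers without any general position assumption and, for sparse features, dimension-free margins. For boosted decision trees with splits on a fine grid, the limiting size is computed in every dimension and at every depth. For instance, stumps in three dimensions fit random labels on up to 1.836 uniform examples per parameter, and then the hard core jumps to 68.9% of the sample. Above an explicit sample size, exact limits are also obtained for general noisy labels.

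## 1 Introduction

Logistic regression and AdaBoost treat a sample in two ways at once. On some examples they drive the loss to zero, using ever larger weights. On the others, which form the *hard core*, no margin can be raised without lowering another. This split governs the convergence of the algorithms (Mukherjee et al., 2011; Ji and Telgarsky, 2018), and Telgarsky (2012) used its population version to prove their consistency.

If labels are noisy everywhere, the population hard core is the whole space. A small sample, however, is typically separable, and so its hard core is empty. The consistency analysis takes the sample large enough for the two to behave alike, at a size determined by non-explicit constants. What happens in between?

Earlier work mostly concerns whether the sample is separable, and takes two routes. The first assumes generic features. Random labels on points in general position in $\mathbb R^n$ are separable up to $2n$ examples (Wendel, 1962; Cover, 1965). There are versions with signal for Gaussian features (Candès and Sur, 2020; Kuchelmeister, 2024), and universality results for other dense features (Montanari et al., 2023). In general position the hard core is either empty or everything, so its size is not a separate question. Indicator features, such as those of decision trees, are far from general position.

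The second route is combinatorial. Winder (1966) expressed the number of separable labelings of any configuration through the ranks of its subsets. Recently, Anthony (2026) used a connection with erasure decoding to find the polynomial degree at which random labels on the Boolean cube become separable. Hard cores of intermediate size are understood when each example compares two weights: they are then the arcs on directed cycles of a random digraph (Karp, 1990).

The aim here is to determine the size of the hard core for arbitrary features, and to compute it for grid decision trees, the family used by Telgarsky (2012) for structural risk minimization.

### 1.1 Contribution

**Any weak learners.** Under uniformly random labels, the limiting fraction of examples outside the hard core is the derivative of the expected rank, evaluated at half the sample size. Cover's constant survives as an exact identity: the expected fraction, summed over all sample sizes, is twice the dimension.

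**Bounded weights.** For sparse features and uniformly random labels, nearly all examples outside the hard core can be given unit margin by weights of bounded root mean square. Dually, nearly all of the hard core carries a well-spread decorrelating reweighting.

**Decision trees.** For trees of depth $k$ in dimension $d$, the limit is computed for every continuous input density. For uniform inputs there is a threshold depending only on $\binom dk$, and the limit is discontinuous there when $\binom dk\ge3$. For general noisy labels, the limit is computed above an explicit number of examples per parameter, and there a simple peeling rule finds the hard core up to a vanishing fraction of the sample.

The main limitation is that, when the labels carry signal, the point at which a large hard core first appears is bounded but not located. Nothing is claimed exactly at a discontinuity.

### 1.2 Outline

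Section 2 fixes notation. Section 3 replaces random inequalities by half as many equations, and derives the law of the hard core. Section 4 turns this into a limit theorem, and Section 5 uses the same replacement to control norms. Section 6 treats decision trees. Proofs are collected in the appendices.

## 2 Notation

**Definition 2.1.** A *problem* $(\mathcal H,\mu)$ consists of weak learners $h_1,\dots,h_n:\mathcal X\to[-1,1]$ and a probability measure $\mu$ on $\mathcal X\times\{-1,+1\}$. It is *fair* if the label is uniform and independent of the instance. Set $v(x):=(h_1(x),\dots,h_n(x))$. Given a sample $(x_i,y_i)_{i=1}^m$, write $v_i:=v(x_i)$, and call $y_i\langle v_i,\lambda\rangle$ the *margin* of $\lambda\in\mathbb R^n$ on example $i$.

**Definition 2.2.** A reweighting $p\in\mathbb R^m_+$ is *decorrelating* if $\sum_ip_iy_iv_i=0$. The *hard core* $\mathscr C\subseteq[m]$ is the largest support of a decorrelating reweighting.

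The hard core depends on $\mathcal H$ only through its span, and it can only grow when examples are added. Linear programming duality, or Theorem 4.3 of Telgarsky (2012) for the empirical measure, gives
$$
\mathscr C\cap A=\emptyset\iff\text{some }\lambda\text{ has all margins nonnegative, and positive margins on }A.\tag{2.1}
$$

**Definition 2.3.** For $S\subseteq[m]$, let $\operatorname{span}(S):=\operatorname{span}\{v_i:i\in S\}$ and $\nu(S):=|S|-\dim\operatorname{span}(S)$. For i.i.d. instances, let $R_j$ be the rank of $v_1,\dots,v_j$, and set
$$
r_j:=\mathbb ER_j,\qquad z_j:=r_{j+1}-r_j=\Pr[v_{j+1}\notin\operatorname{span}([j])].
$$

The sequence $z_j$ is nonincreasing. A *random half* of a set is a uniformly random subset.

Lastly, $\Phi$ is the class of convex losses with $\phi(0)>0$ and $\lim_{z\to-\infty}\phi(z)=0$. The optimal empirical risk is $\mathcal R^m_\phi(\operatorname{span}(\mathcal H)):=\inf_\lambda m^{-1}\sum_i\phi(-y_i\langle v_i,\lambda\rangle)$.

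## 3 The law of the hard core

For the purpose of meeting a convex set, an inequality with a random direction acts like an equation imposed half of the time.

**Lemma 3.1.** *Let $G$ be a convex subset of a Euclidean space, and let $\ell_1,\dots,\ell_m$ be linear functionals. For independent uniform signs $y_i$ and a random half $B$ of $[m]$,*
$$
\Pr[\exists\lambda\in G:\ y_i\ell_i(\lambda)\ge0\text{ for all }i]=\Pr[\exists\lambda\in G:\ \ell_i(\lambda)=0\text{ for all }i\in B].
$$
*Consequently, the supremum of a concave function over $G$ has the same law under the two systems of constraints.*

The proof replaces one constraint at a time, as in McDiarmid's (1981) comparison of random orientations with percolation. Related identities for projections onto the chambers of an arrangement are due to Klivans and Swartz (2011) and Kabluchko (2023).

**Theorem 3.2.** *Fix any $v_1,\dots,v_m$, let the labels be independent and uniform, and let $B$ be a random half of $[m]$. Every $A\subseteq[m]$ satisfies*
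$$
\Pr[\mathscr C\cap A=\emptyset]=\mathbb E(-1)^{\nu(B)-\nu(B\setminus A)}.
$$
*In particular, $\Pr[i\in\mathscr C]=\Pr[v_i\in\operatorname{span}(B\setminus\{i\})]$.*

The case $A=[m]$ is Winder's formula. That the law of $\mathscr C$ depends only on linear dependencies is also familiar in oriented matroid theory, where $\mathscr C$ is the cyclic part of a reorientation (Las Vergnas, 1984; Gioan and Las Vergnas, 2018). The form above is the one suited to sampling.

**Corollary 3.3.**

1. *For a fair problem in which $\operatorname{span}(\mathcal H)$ has dimension $n_0$ modulo null functions, the hard cores $\mathscr C_m$ of i.i.d. samples of size $m$ satisfy*
$$
\sum_{m\ge1}\mathbb E\left[1-\frac{|\mathscr C_m|}{m}\right]=2n_0 .
$$
2. *For any fixed instances and independent labels, with $\eta_i:=\min_y\Pr[y_i=y]$,*
$$
\mathbb E\sum_{i\notin\mathscr C}\eta_i\le n .
$$

Thus the examples outside the hard core have total Bayes error at most $n$ in expectation. The constant is best possible, as shown by uniform labels on $(2-\epsilon)n$ points in general position.

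## 4 Hard cores and rank

The size of the hard core need not concentrate: in general position at $m=2n$, it is $0$ or $m$ with equal probability. Such behavior requires the rank increments to drop abruptly.

**Theorem 4.1.** *For a fair problem, $j:=\lfloor m/2\rfloor$, and any integer $1\le\ell\le m/4$,*
$$
\operatorname{Var}(|\mathscr C|/m)\le2(z_{j-2\ell}-z_{j+\ell})+5\sqrt m/\ell .
$$

**Definition 4.2.** A sequence of problems with $n\to\infty$ has *rank profile* $\rho$ if $r_{\lfloor an\rfloor}/n\to\rho(a)$ for every $a\ge0$.

Every sequence has a subsequence with a rank profile. A profile is concave, and hence differentiable outside a countable set.

**Theorem 4.3.** *Let a sequence of fair problems have rank profile $\rho$, and let $m/n\to\alpha>0$.*

1. *If $\rho$ is differentiable at $\alpha/2$, then $|\mathscr C|/m\to1-\rho'(\alpha/2)$ in probability.*
2. *If $\rho(\alpha/2)<\alpha/2$, then there is $\epsilon>0$ such that, with probability tending to one, $\mathcal R^m_\phi(\operatorname{span}(\mathcal H))\ge\epsilon\phi(0)$ for every $\phi\in\Phi$.*

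In the other direction, scaling up the weighting in (2.1) shows $\mathcal R^m_\phi(\operatorname{span}(\mathcal H))\le\phi(0)|\mathscr C|/m$.

## 5 Hard cores and margins

The weighting in (2.1) can be enormous even for sparse features. Suppose the margins are $\lambda_1$, $\lambda_2$, and $\lambda_{j+2}-\lambda_{j+1}-\lambda_j$ for $j\le n-2$. The hard core is empty, but making all margins nonnegative and half of them at least one requires exponentially large weights. Random labels exclude this behavior.

**Theorem 5.1.** *In the setting of Theorem 4.3(1), suppose the weak learners take values in $\{-1,0,1\}$, and at most $K$ of them are nonzero at any instance, where $K$ is fixed. For each $\epsilon>0$ there is $b$, independent of $n$, such that for all large $n$ the following hold with probability at least $1-\epsilon$.*

1. *Some $\lambda$ with $\|\lambda\|_2\le b\sqrt m$ has zero margins on $\mathscr C$, nonnegative margins elsewhere, and margin at least $1$ on all but $\epsilon m$ examples outside $\mathscr C$.*
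2. *Some decorrelating $p$ with $\|p\|_2\le b\sqrt m$ has $p_i\ge1$ on all but $\epsilon m$ examples of $\mathscr C$.*

The proof passes to equations by Lemma 3.1. It then uses the integrality of a determinant to rule out many near-dependencies, an idea from Lück (1994).

## 6 Decision trees

Fix $1\le k\le d$, set $K:=\binom dk$, and let $\mathcal X=[0,1]^d$. Divide each axis into $q$ equal *bins*, and consider axis-aligned trees of depth at most $k$ that split between bins. Below, $I$ and $J$ range over $k$-element subsets of $[d]$.

**Definition 6.1.** A *cell* is obtained by choosing $J$ and restricting each coordinate in $J$ to one bin. Let $\mathcal H_q$ consist of the indicators of the $n=Kq^k$ cells.

The trees and $\mathcal H_q$ have the same span. Indeed, each leaf depends on at most $k$ binned coordinates, and products of at most $k$ threshold indicators span all such functions. The dimension is $\sum_{j\le k}\binom dj(q-1)^j\sim n$. Each instance lies in exactly $K$ cells, so Theorem 5.1 applies to $\mathcal H_q$. All limits below are as $q\to\infty$.

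**Theorem 6.2.** *If the instances have a continuous density $f$, then the classes $\mathcal H_q$ have rank profile*
$$
\rho(a)=\min_\xi\left\{\frac1K\sum_J\int\xi_J+a\int f(x)\pi_\xi(x)\,dx\right\}.\tag{6.1}
$$
*The minimum is over measurable solutions $\xi_J:[0,1]^J\to[0,1]$ of*
$$
\xi_J(x_J)=1-\exp\Big(-Ka\int f(x)\prod_{I\ne J}\xi_I(x_I)\,dx_{J^c}\Big),\tag{6.2}
$$
*and $\pi_\xi(x)$ is the probability that at least two of $K$ independent events with probabilities $1-\xi_J(x_J)$ occur.*

The proof adapts the spectral method of Bordenave, Lelarge and Salez (2011), also used by Linial and Peled (2016), to a continuum of types. Together with Theorem 4.3, this determines the limiting size of the hard core.

For uniform instances the answer is explicit. Set $\alpha_1:=0$ and $\alpha_2:=1$. For $K\ge3$, let $\bar\xi\in(0,1)$ be the root of $K\xi+(K-(K-1)\xi)\ln(1-\xi)=0$, and set
$$
\alpha_K:=-\frac{2\ln(1-\bar\xi)}{K\bar\xi^{K-1}} .
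$$

**Theorem 6.3.** *Let the problem be fair with uniform instances, let $m/n\to\alpha>0$, and let $\phi\in\Phi$.*

1. *If $\alpha<\alpha_K$, then $|\mathscr C|/m$ and the optimal empirical risk tend to zero in probability. If moreover $k=1$ and $d\ge3$, then $\Pr[\mathscr C=\emptyset]\to1$.*
2. *If $\alpha>\alpha_K$, then $|\mathscr C|/m\to\xi^K>0$ in probability, where $\xi$ is the largest solution of $\xi=1-\exp(-K\alpha\xi^{K-1}/2)$. The optimal empirical risk is bounded away from zero with probability tending to one.*

| Dimension and depth | $K$ | $\alpha_K$ | Jump in hard core fraction |
|---|---|---|---|
| $d=2$, $k=1$ | 2 | 1 | 0 |
| $d=3$, $k\in\{1,2\}$ | 3 | 1.836 | 0.689 |
| $d=4$, $k\in\{1,3\}$ | 4 | 1.954 | 0.894 |
| $d=4$, $k=2$ | 6 | 1.995 | 0.984 |

The first row is the bipartite form of Karp's result. For $K\ge3$, the number $\alpha_K/2$ is the satisfiability threshold of random $K$-XORSAT (Dubois and Mandler, 2002; Pittel and Sorkin, 2016). Matching numerical values arise for the pure literal rule on spatially coupled formulas (Hassani et al., 2013).

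The last result allows the labels to depend on the instances. Define *peeling* as follows: while some cell contains remaining examples of only one label, delete those examples. The set $\mathscr P$ of survivors contains $\mathscr C$, since a cell that meets the hard core must contain hard core examples of both labels.

**Theorem 6.4.** *Suppose $\mu(dx,y)=f_y(x)\,dx$, where $f_{+1}$ and $f_{-1}$ are continuous and at least $\kappa>0$. Let $m/n\to\alpha>\alpha_K/(2\kappa)$. Then both $|\mathscr C|/m$ and $|\mathscr P|/m$ converge in probability to*
$$
\sum_y\int f_y(x)\prod_J\zeta^y_J(x_J)\,dx,\tag{6.3}
$$
*where $\zeta$ is the largest $[0,1]$-valued solution of*
$$
\zeta^y_J(x_J)=1-\exp\Big(-K\alpha\int f_{-y}(x)\prod_{I\ne J}\zeta^{-y}_I(x_I)\,dx_{J^c}\Big).\tag{6.4}
$$

For $K\ge3$ the constant $\alpha_K$ cannot be lowered. The fair uniform problem has $\kappa=1/2$, and just below $\alpha_K$ its hard core is negligible although (6.4) has a positive solution.

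## A Deferred material from Section 3

*Proof of Lemma 3.1.* A convex set $D$ that meets both closed sides of a hyperplane meets the hyperplane. Hence, for every linear $\ell$,
$$
\mathbf 1[D\cap\{\ell\ge0\}\ne\emptyset]+\mathbf 1[D\cap\{\ell\le0\}\ne\emptyset]=\mathbf 1[D\ne\emptyset]+\mathbf 1[D\cap\{\ell=0\}\ne\emptyset].
$$
Condition on all constraints except the $i$th, whichever form they have, and let $D$ be the part of $G$ satisfying them. The identity shows that changing the form of the $i$th constraint preserves the probability of feasibility. Do this for each $i$ in turn. For the last claim, apply the result to the strict superlevel sets of the concave function. ∎

*Proof of Theorem 3.2.* Condition on the labels in $A$, and let $G$ be the set of weightings with positive margins on $A$. By (2.1) and Lemma 3.1,
$$
\Pr[\mathscr C\cap A=\emptyset]=\Pr[G\cap\operatorname{span}(B\setminus A)^\perp\ne\emptyset].\tag{A.1}
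$$
Winder's formula states that a finite family of vectors has $\sum_S(-1)^{\nu(S)}$ strictly separable labelings, where $S$ ranges over subfamilies. Both sides vanish if some vector is zero. Apply it to the projections of $(v_i)_{i\in A}$ onto $\operatorname{span}(B\setminus A)^\perp$. Among these, the subfamily $B\cap A$ has nullity $\nu(B)-\nu(B\setminus A)$, which proves the first claim. The second is (A.1) with $A=\{i\}$. ∎

*Proof of Corollary 3.3.* (Item 1.) By Theorem 3.2,
$$
\mathbb E[1-|\mathscr C_m|/m]=\mathbb Ez_{M},\qquad M\sim\operatorname{Bin}(m-1,1/2).\tag{A.2}
$$
Now sum over $m$, using $\sum_{N\ge0}\binom Nj2^{-N}=2$ and $\sum_jz_j=\lim_j r_j=n_0$.

(Item 2.) Generate $y_j$ as a fair coin with probability $2\eta_j$, and as its more likely value otherwise. Let $B$ be a random half of the indices that used a fair coin, so that $B$ contains each $j$ independently with probability $\eta_j$.

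Fix $i$ and condition on $y_i$. In (2.1) with $A=\{i\}$, retain only the constraint at $i$ and those with fair coins. Lemma 3.1 gives $\Pr[i\notin\mathscr C]\le\Pr[v_i\notin\operatorname{span}(B\setminus\{i\})]$. Therefore
$$
\sum_i\eta_i\Pr[i\notin\mathscr C]\le\mathbb E\,\#\{i\in B:v_i\notin\operatorname{span}(B\setminus\{i\})\}\le n,
$$
since the vectors counted are linearly independent. ∎

## B Deferred material from Section 4

*Proof of Theorem 4.1.* Put $\delta:=\sqrt m/\ell$, and assume $\delta\le1$, since otherwise the bound is trivial. Let $W:=1-|\mathscr C|/m$. Let $Z_i$ be the conditional probability, given $v_1,\dots,v_i$, that a fresh feature vector lies outside their span. Then $Z_i$ is nonincreasing in $i$, and $\mathbb EZ_i=z_i$.

Let $M$ be as in (A.2), and let $M'\sim\operatorname{Bin}(m-2,1/2)$ be independent of the instances. Each has expected distance at most $\sqrt m$ from $j$, so each is within $\ell$ of $j$ except with probability $\delta$. Thus
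$$
\mathbb EW\ge z_{j+\ell}-\delta .
$$
For $A=\{1,2\}$, the event on the right of (A.1) requires $v_1,v_2\notin\operatorname{span}(B\setminus A)$. Hence
$$
\mathbb EW^2\le1/m+\mathbb EZ_{M'}^2\le2\delta+\mathbb E\bar Z^2,\qquad\bar Z:=\frac1\ell\sum_{i=j-2\ell}^{j-\ell-1}Z_i .
$$

The difference between $R_{j-\ell}-R_{j-2\ell}$ and $\ell\bar Z$ is a sum of martingale differences with total variance at most $\ell/4$. Also $\operatorname{Var}R_i\le i/4$, since changing one instance changes the rank by at most one. So the standard deviation of $\ell\bar Z$ is at most $2\sqrt{m/8}+\sqrt{m/16}<\sqrt m$, giving $\mathbb E\bar Z^2\le z_{j-2\ell}^2+\delta$. Altogether,
$$
\operatorname{Var}W\le3\delta+z_{j-2\ell}^2-(\mathbb EW)^2\le3\delta+2(z_{j-2\ell}-z_{j+\ell}+\delta).\qquad∎
$$

*Proof of Theorem 4.3.* (Item 1.) Let $\rho$ be differentiable at $a>0$. If $|i-an|\le\tau n$, concavity places $z_i$ between the average slopes of $r$ over $[(a-2\tau)n,(a-\tau)n]$ and $[(a+\tau)n,(a+2\tau)n]$, up to rounding. Therefore
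$$
\lim_{\tau\downarrow0}\ \limsup_{n\to\infty}\ \max_{|i-an|\le\tau n}|z_i-\rho'(a)|=0.\tag{B.1}
$$
Take $a=\alpha/2$. The mean converges by (A.2). The variance tends to zero by Theorem 4.1 with $\ell=\lfloor m^{2/3}\rfloor$.

(Item 2.) Put $\gamma:=(\alpha/2-\rho(\alpha/2))/\alpha>0$, and let $\epsilon<\gamma/4$. Losses in $\Phi$ are nonnegative and nondecreasing. So if the optimal risk is below $\epsilon\phi(0)$, then deleting some $\lfloor\epsilon m\rfloor$ examples leaves a strictly separable sample.

Fix the deleted indices, and let $B$ be a random half of the rest. A family of sign patterns shatters at least as many sets as it has members (Pajor, 1985), and a set shattered by strict linear separators is linearly independent. The probability of separability is thus at most $\Pr[\nu(B)=0]$.

For large $n$, $\mathbb E\nu(B)\ge\gamma m/2$. Changing one instance together with its membership in $B$ changes $\nu(B)$ by at most one. The bounded differences inequality gives $\Pr[\nu(B)=0]\le e^{-\gamma^2m/2}$. For small $\epsilon$, this outweighs the $\binom m{\lfloor\epsilon m\rfloor}$ choices of deleted indices. ∎

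## C Deferred material from Section 5

*Proof of Theorem 5.1.* The first step bounds the norms needed to solve equations. For $0\le j<m$, define
$$
\begin{aligned}
\beta_j&:=\min\{\|u\|_2:\langle v_{j+1},u\rangle=1,\ u\perp v_1,\dots,v_j\},\\
\beta_j^*&:=\min\{\|w\|_2:w\in\mathbb R^{j+1},\ w_{j+1}=1,\ \textstyle\sum_iw_iv_i=0\}.
\end{aligned}
$$
Exactly one of these is finite, and $\Pr[\beta_j<\infty]=z_j$.

Let $\Gamma_j$ be the product of the nonzero eigenvalues of $Q_j:=\sum_{i\le j}v_iv_i^\top$. If $\beta_j$ is finite, then $\Gamma_{j+1}/\Gamma_j=\beta_j^{-2}$, the squared distance from $v_{j+1}$ to $\operatorname{span}([j])$. Otherwise $\Gamma_{j+1}/\Gamma_j=1+v_{j+1}^\top Q_j^+v_{j+1}=(\beta^*_j)^2$.

The factors of the first kind are at most $K$. Their product is the Gram determinant of linearly independent integer vectors, so it is at least $1$. Also $\Gamma_m\le e^{\operatorname{tr}Q_m}\le e^{Km}$. Summing over finite terms, all of which are nonnegative,
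$$
\sum_j\ln(K\beta_j^2)\le m\ln K,\qquad\sum_j\ln\big((\beta_j^*)^2\big)\le Km .
$$
Hence, for $s>1$, at most $Km/\ln s$ indices have $\min\{\beta_j,\beta_j^*\}>s$.

Put $z:=\rho'(\alpha/2)$ and $\gamma:=\epsilon^2/10$. By (B.1), choose $\tau\le1/8$, with $1/\tau$ an integer, so that for large $n$, $|z_j-z|\le\gamma$ whenever $|j-m/2|\le3\tau m$. Choose $s$ with $2K/(\tau\ln s)\le\gamma$. By averaging, on each side of $m/2$ some index at distance between $2\tau m$ and $3\tau m$ has $\Pr[\min\{\beta_j,\beta_j^*\}>s]\le\gamma$. By exchangeability, $\Pr[\beta_j\le s]$ is nonincreasing in $j$ and $\Pr[\beta_j^*\le s]$ is nondecreasing. Consequently, whenever $|j-m/2|\le2\tau m$,
$$
\Pr[\beta_j\le s]\ge z-2\gamma,\qquad\Pr[\beta_j^*\le s]\ge1-z-2\gamma.\tag{C.1}
$$

(Item 1.) Split $[m]$ into $1/\tau$ nearly equal blocks. For a block $A$, let $U_A$ be the maximum of
$$
\sum_{i\in A}\min\{1,y_i\langle v_i,\lambda\rangle\}
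$$
over weightings with $\|\lambda\|_2\le s\sqrt{m/\gamma}$ and all $m$ margins nonnegative. Condition on the instances and on the labels in $A$. By Lemma 3.1, the law of $U_A$ is unchanged if the constraints outside $A$ are replaced by equations on a random half $B$ of $[m]\setminus A$.

In the modified problem, call $i\in A$ *good* if some $u_i$ of norm at most $s$ has $\langle v_i,u_i\rangle=1$ and is orthogonal to the other examples of $A\cup B$. Choose $u_i$ of least norm, so that it does not depend on the labels. Since $|A\cup B|/m\to(1+\tau)/2$ in probability, (C.1) shows that $i$ is good with probability at least $z-2\gamma-o(1)$.

The weighting $\sum_{i\text{ good}}y_iu_i$ satisfies the equations. It has margin $1$ on good examples and margin $0$ on the rest of $A$. Its squared norm, averaged over the labels in $A$, is at most $s^2m$, so it meets the norm constraint with conditional probability at least $1-\gamma$. Thus $\mathbb EU_A\ge(z-4\gamma)|A|$ for large $n$.

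Return to the original problem, and let $\lambda$ be the sum of maximizers over all blocks. Its margins are nonnegative, and therefore vanish on $\mathscr C$. It follows that
$$
0\le\sum_{i\notin\mathscr C}(1-y_i\langle v_i,\lambda\rangle)_+\le m-|\mathscr C|-\sum_AU_A .
$$
For large $n$, the right side has expectation at most $5\gamma m$. By Markov's inequality, with probability at least $1-\epsilon$, at most $\epsilon m$ examples outside $\mathscr C$ have margin below $1/2$. So $2\lambda$ suffices, with $b=2s/(\tau\sqrt\gamma)$.

(Item 2.) Repeat the argument in the space $\{w\in\mathbb R^m:\sum_iw_iv_i=0\}$, with $p_i:=y_iw_i$ in place of the $i$th margin. The equations now read $w_l=0$ for $l\in B$. Call $i\in A$ good if this space contains a vector $u_i$ of norm at most $s$ whose $i$th coordinate is $1$ and whose other coordinates in $A\cup B$ vanish.

A fraction $(1-\tau)/2+o(1)$ of the examples lies outside $A\cup B$, so (C.1) makes $i$ good with probability at least $1-z-2\gamma-o(1)$. Every nonnegative $p$ arising here is decorrelating, and therefore vanishes outside $\mathscr C$. The rest is unchanged, with $1-z$ and $\mathscr C$ in place of $z$ and its complement. Replacing $\epsilon$ by $\epsilon/2$ gives both items together. ∎

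## D Deferred material from Section 6

### D.1 Local structure

Consider $(a+o(1))n$ examples, or a Poisson number with mean $an$, drawn from continuous densities $f_y$. Given some root cells, assign them depth $0$. Repeatedly reveal the examples in a cell, and assign their new cells the next depth. The *depth-$\ell$ neighborhood* results from revealing all cells of depth less than $\ell$.

Its limit is the following random tree. A node has a type $(J,u)$ with $u\in[0,1]^J$. Its examples $(x,y)$ have $x_J=u$, and form a Poisson process with intensity $Kaf_y(x)\,dx_{J^c}$. Each example has $K-1$ child nodes, of types $(I,x_I)$ for $I\ne J$.

**Lemma D.1.** *Fix $s$ and $\ell$. Choose at most $s$ distinct root cells and a type within each. With probability $1-o(1)$, uniformly in these choices, their depth-$\ell$ neighborhood can be coupled to agree, in incidences and labels, with disjoint independent trees of those types.*

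*Proof.* A cell has volume $q^{-k}$. By uniform continuity and Poisson approximation, the labels and $J^c$-coordinates of its examples are within $o(1)$ in total variation of the stated process, for any type within the cell. Two distinct cells intersect in volume at most $q^{-k-1}$, so this remains true after boundedly many other cells have been revealed.

With probability $1-O(1/q)$, each new example uses, on every axis outside $J$, a bin not encountered before. Every $I\ne J$ contains such an axis. So the other $K-1$ cells of that example are new and contain no earlier example. Finally, the sizes of the first $\ell$ generations are tight, so boundedly many steps suffice up to arbitrarily small probability. ∎

### D.2 Proof of Theorem 6.2

Let $V$ be the matrix with rows $v_1,\dots,v_N$, where $N=\lfloor an\rfloor$. For $0<t<1$ and a cell $c$, put $g_c:=[(\mathrm{Id}+V^\top V/t)^{-1}]_{cc}$.

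The nonzero eigenvalues $\sigma$ of the integer matrix $V^\top V$ have product at least $1$ and sum $KN$. So at most $2KN/\ln(1/t)$ of them are below $\sqrt t$, and
$$
0\le R_N-\sum_c(1-g_c)=\sum_{\sigma>0}\frac t{t+\sigma}\le N\sqrt t+\frac{2KN}{\ln(1/t)} .\tag{D.1}
$$

Next, $1/g_c=\min\{\|\lambda\|_2^2+\|V\lambda\|_2^2/t:\lambda_c=1\}$. On a tree, this minimization can be carried out from the leaves, using
$$
\min_w\Big\{\frac{(1+\sum_iw_i)^2}{t}+\sum_i\frac{w_i^2}{g_i}\Big\}=\frac1{t+\sum_ig_i}.
$$
The result is the recursion
$$
g=\Big(1+\sum_e\frac1{t+S_e}\Big)^{-1},\tag{D.2}
$$
where $e$ ranges over the node's examples and $S_e$ sums the values of the children of $e$. With $1/0=\infty$, the right side is continuous and nondecreasing in $t\ge0$ and in the child values.

Let $\underline g^{t,\ell}$ and $\overline g^{t,\ell}$ be the root values obtained by assigning $0$ and $1$, respectively, to all nodes of depth $\ell$. When the neighborhood of $c$ is a tree,
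$$
\underline g^{t,\ell}\le g_c\le\overline g^{t,\ell}.
$$
The first inequality restricts $\lambda$ to cells of depth less than $\ell$. The second discards the terms outside the neighborhood.

These bounds merge as $\ell\to\infty$. The derivative of $\ln(t+S)$ with respect to $\ln S$ is at most $\theta:=K/(K+t)$, so (D.2) contracts logarithmic ratios by the factor $\theta$. At depth $\ell-1$, all values lie in $[(1+D/t)^{-1},1]$, where $D$ counts the examples attached at that depth. Since $\mathbb ED\le C^\ell$ for a constant $C$,
$$
\mathbb E\ln\big(\overline g^{t,\ell}/\underline g^{t,\ell}\big)\le\theta^{\ell-1}\ln(1+C^\ell/t)\to0 .
$$
Both bounds are monotone in $\ell$, so they have a common limit $g^t$, which satisfies (D.2). As $t\downarrow0$, this decreases to a solution $g^*$ of (D.2) with $t=0$. Lemma D.1 and (D.1) now show that the rank profile exists and equals
$$
\rho(a)=1-\mathbb Eg^*,\tag{D.3}
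$$
where the root type is uniformly random.

It remains to evaluate (D.3). Give the children independent values in $[0,1]$, with laws depending on their types and with masses $\xi_I(x_I)$ at zero. Let $g'$ be the output of (D.2) at $t=0$. It vanishes exactly when some $S_e=0$, so its mass $\xi'_J$ at zero is the right side of (6.2). Writing $g'_{-e}$ for the output with $e$ removed,
$$
1-g'=\mathbf 1[g'=0]+\sum_e\mathbf 1[S_e>0]\frac{g'_{-e}}{g'_{-e}+S_e}.
$$
By the Mecke formula for Poisson processes, the expectation of the last sum at a node of type $(J,x_J)$ is
$$
Ka\int f(x)\,\mathbb E\Big[\mathbf 1[S_J>0]\frac{g'_J}{g'_J+S_J}\Big]dx_{J^c},\qquad S_J:=\sum_{I\ne J}g_I .
$$
Here $g'_J$ and the $g_I$ are independent, with the output and input laws of their respective types.

Suppose that at every type the output is stochastically at most the input. Then replacing $g'_J$ by $g_J$ can only increase this expectation. Moreover, $\sum_J\mathbf 1[S_J>0]\,g_J/(g_J+S_J)$ is the indicator that at least two of the $g_J$ are positive. Averaging over the root type gives
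$$
1-\mathbb Eg'\le\frac1K\sum_J\int\xi'_J+a\int f\pi_\xi,\tag{D.4}
$$
with equality when the input and output laws agree. Applied to $g^*$, this shows that some solution of (6.2) has objective value $\rho(a)$.

Now take any solution $\xi$ of (6.2). Start from $\{0,1\}$-valued inputs with masses $\xi$ at zero, and iterate (D.2) at $t=0$. The masses at zero remain $\xi$. So the first output is stochastically at most its input, and by monotonicity so is every later one. By (D.4), each iterate $g^{(\ell)}$ has $1-\mathbb Eg^{(\ell)}$ at most the objective value of $\xi$. Since $g^{(\ell)}\le\overline g^{t,\ell}$, letting $\ell\to\infty$ and then $t\downarrow0$ bounds $\rho(a)$ by the same value. ∎

### D.3 Proof of Theorem 6.3

If $K=1$, Theorem 6.2 gives $\rho(a)=1-e^{-a}$, and Theorem 4.3 applies. Suppose $K\ge2$. The law of $g^*$ does not depend on the type, so the minimum in (6.1) is attained at a constant solution $\xi=1-e^{-Ka\xi^{K-1}}$. At such solutions the objective equals
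$$
\Psi_a(\xi):=1-e^{-Ka\xi^{K-1}}+a\big(1-K\xi^{K-1}+(K-1)\xi^K\big).
$$
Put $\Lambda(\xi):=-\ln(1-\xi)/(K\xi^{K-1})$. The positive solutions are the roots of $\Lambda(\xi)=a$, and
$$
\partial_\xi\Psi_a=aK(K-1)\xi^{K-2}\big(\xi-1+e^{-Ka\xi^{K-1}}\big)
$$
has the sign of $\Lambda(\xi)-a$. Also $\Psi_a(0)=a$, and $\partial_a\Psi_a=1-\xi^K$ at every solution.

For $K=2$, $\Lambda$ increases from $1/2$ to $\infty$. So the minimizer is $0$ for $a\le1/2$, and is the positive root otherwise.

For $K\ge3$, expanding the logarithm shows that $\Lambda$ is strictly convex and diverges at both endpoints. So the minimizer is $0$ or the largest root $\xi_+(a)$. The difference $\Psi_a(\xi_+(a))-a$ is positive at $a=\min\Lambda$, and has derivative $-\xi_+(a)^K$ afterwards. Since $\xi_+$ increases, the difference has exactly one zero. Substituting $a=\Lambda(\xi)$ into $\Psi_a(\xi)=a$ gives the equation defining $\bar\xi$. The smaller root of $\Lambda=a$ always has $\Psi_a>a$, so $\bar\xi$ is unique and the zero is at $a=\alpha_K/2$.

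In both cases,
$$
\rho(a)=a\ \text{ for }a\le\alpha_K/2,\qquad\rho'(a)=1-\xi_+(a)^K\ \text{ and }\ \Lambda'(\xi_+(a))>0\ \text{ for }a>\alpha_K/2.\tag{D.5}
$$
Theorem 4.3 and the remark following it give every claim except emptiness.

For emptiness, let $k=1$ and $d\ge3$. A hard core of size $s>0$ occupies at most $s/2$ bins on each axis. For $s\le q$, the expected number of sets of $s$ examples with this property is at most
$$
\binom ms\left[\binom q{\lfloor s/2\rfloor}\Big(\frac s{2q}\Big)^s\right]^d\le\left[\frac{em}s\Big(\frac{es}{2q}\Big)^{d/2}\right]^s\le\big(C\sqrt{s/q}\big)^s,
$$
where $C$ depends only on $d$ and $\alpha$. For small $\delta>0$, the sum over $1\le s\le\delta q$ tends to zero. Since $|\mathscr C|/m\to0$ in probability, the hard core is empty with probability tending to one. ∎

### D.4 Proof of Theorem 6.4

The case $K=1$ is immediate: an example lies in $\mathscr C$, or in $\mathscr P$, exactly when its cell contains the opposite label. Assume $K\ge2$.

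The plan is to extract a fair subsample from the label noise and convert it into equations. The following lemma describes what those equations span.

**Lemma D.2.** *Fix $a>\alpha_K/2$, $s$ and $\epsilon>0$, and put $\xi:=\xi_+(a)$. For all large $q$ the following holds. Let $\mathcal I$ and $\mathcal L$ be disjoint sets of cells, with at most $s$ cells in total. Let $\Pi$ be a Poisson process of instances with constant intensity $an$, conditioned to avoid the cells of $\mathcal I$. Then $\Pi$ can be coupled with a set $\mathcal F$, containing each cell of $\mathcal L$ independently with probability $\xi$, so that with probability at least $1-\epsilon$, every linear combination of vectors $v(x)$ that is supported on $\mathcal F$ lies in $\operatorname{span}(\Pi)$.*

*Proof.* First omit the conditioning. Fix a depth $L$. In a tree, declare the nodes of depth $L$ *frozen*, and declare any other node frozen if it has an example whose children are all frozen. Call a cell frozen if its depth-$L$ neighborhood is a tree with a frozen root. By Lemma D.1, boundedly many distinct cells are frozen asymptotically independently, each with limiting probability $\xi^{(L)}$, and $\xi^{(L)}\downarrow\xi$ as $L\to\infty$.

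Fix an instance $x$, and suppose $v(x)$ is a linear combination of feature vectors from $\Pi$. Each cell of $x$ contains a point with nonzero coefficient. Each further cell of that point must contain another such point, and so on. Thus, when the neighborhoods are disjoint trees, all cells of $x$ are frozen.

By symmetry under permutations of bins, $\Pr[v(x)\in\operatorname{span}(\Pi)]$ does not depend on $x$. By (B.1) and (D.5), it tends to $\xi^K$. Hence
$$
\Pr[\text{all cells of }x\text{ are frozen, but }v(x)\notin\operatorname{span}(\Pi)]\le(\xi^{(L)})^K-\xi^K+o(1).\tag{D.6}
$$

Choose $M$ *anchor* points whose bins, on each axis, differ from one another and from those used by $\mathcal I\cup\mathcal L$. Write cells as $(J,u)$, where $u$ is a representative of the chosen bins. For each anchor $o$, form the test points $(u_T,o_{T^c})$ with $(J,u)\in\mathcal L$ and $T\subseteq J$.

Each cell of such a point is either $(J,u)$ itself or uses a bin of $o$. There are at most $K2^ks$ cells of the second kind per anchor, and different anchors give different cells. So, except with probability $(1-\xi^{K2^ks})^M+o(1)$, some anchor $o$ has all of them frozen.

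Let $\mathcal F$ be the set of frozen cells in $\mathcal L$. Take $M$ large, and then take $L$ large enough to apply (D.6) to all test points at once. With probability arbitrarily close to one, some anchor then satisfies
$$
v(u_T,o_{T^c})\in\operatorname{span}(\Pi)\quad\text{for all }(J,u)\in\mathcal F\text{ and }T\subseteq J.\tag{D.7}
$$

By inclusion–exclusion, $v(x)=\sum_{S\subseteq[d]}\sum_{T\subseteq S}(-1)^{|S\setminus T|}v(x_T,o_{T^c})$. The inner sum vanishes for $|S|>k$, because each coordinate of $v$ depends on only $k$ axes. So there are constants $c_T$ with
$$
v(x)=\sum_{|T|\le k}c_T\,v(x_T,o_{T^c}).
$$
For each such $T$, fix a $k$-element set $J(T)\supseteq T$. Given any linear combination $w$ of vectors $v(x)$, grouping its terms by their $J(T)$-cells yields
$$
w=\sum_{|T|\le k}c_T\sum_uw_{(J(T),u)}\,v(u_T,o_{T^c}).
$$
If $w$ is supported on $\mathcal F$, then (D.7) places it in $\operatorname{span}(\Pi)$.

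Finally, the conditioning event has probability at least $e^{-Kas}$, so it multiplies the failure probability by at most a constant. By Lemma D.1, it is asymptotically independent of $\mathcal F$. The conditional law of $\mathcal F$ is therefore within $s(\xi^{(L)}-\xi)+o(1)$ in total variation of the required product law. ∎

Write $\mathcal T$ for the monotone map on the right of (6.4), and $F(\zeta)$ for the quantity (6.3). The iterates $\mathcal T^\ell1$ decrease to the largest solution $\zeta$.

In the labeled tree with $a=\alpha$, fix a set of marked nodes at depth $\ell$. Call a node at that depth *$y$-blocked*, for both values of $y$, if it is marked. Call a shallower node $y$-blocked if it has an example with label $-y$ whose children are all $(-y)$-blocked. If nodes are marked independently with probability $\xi$, the root's blocking probabilities are $\mathcal T^\ell\xi$.

*Upper bound.* Every cell that meets $\mathscr P$ contains examples of $\mathscr P$ with both labels. Suppose $i\in\mathscr P$, and that the depth-$\ell$ neighborhoods of its cells among the other examples are disjoint trees. Then all $K$ of these cells are $y_i$-blocked when every node of depth $\ell$ is marked.

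By Lemma D.1, this blocking event has limiting probability $F(\mathcal T^\ell1)$, and the events for two different examples are asymptotically independent. Chebyshev's inequality, followed by $\ell\to\infty$, shows that $|\mathscr P|/m\le F(\zeta)+o(1)$ in probability.

*Lower bound.* Since $\mathscr C\subseteq\mathscr P$, it now suffices to prove $\liminf\Pr[1\in\mathscr C]\ge F(\zeta)$. Fix $a$ with $\alpha_K/2<a<\kappa\alpha$, and put $\xi:=\xi_+(a)$.

Condition on example $1$ and on the depth-$\ell$ neighborhood of its cells among the other examples. Up to arbitrarily small probability, this consists of disjoint trees of bounded size. Let $\mathcal I$ be its cells of depth less than $\ell$, and $\mathcal L$ its cells of depth $\ell$. Let $G$ be the convex set of weightings with positive margin on example $1$ and nonnegative margins on the neighborhood.

The remaining $m-O(1)$ examples are i.i.d. outside the cells of $\mathcal I$, where each label has density at least $\kappa$. Since $a<\kappa\alpha$, they can be coupled to contain, with probability $1-o(1)$, a Poisson process of constant intensity $2an$ on that region with fair labels. Retain only these constraints and those defining $G$ in (2.1). Lemma 3.1 gives, conditionally,
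$$
\Pr[1\notin\mathscr C]\le\Pr[G\cap\operatorname{span}(\Pi)^\perp\ne\emptyset]+o(1),
$$
with $\Pi$ as in Lemma D.2.

Mark the cells of $\mathcal F$, and suppose all cells of example $1$ are $y_1$-blocked. Recursively choose one witnessing example for each blocked node that is needed. Let $w$ be the sum of $y_iv_i$ over these examples and example $1$. Each cell of $\mathcal I$ that is used occurs exactly twice, with opposite labels. So $w$ is supported on $\mathcal F$, and on the event of Lemma D.2 it lies in $\operatorname{span}(\Pi)$. But $\langle w,\lambda\rangle>0$ for every $\lambda\in G$, so $G$ misses $\operatorname{span}(\Pi)^\perp$. It follows that, for every $\ell$,
$$
\liminf_{q\to\infty}\Pr[1\in\mathscr C]\ge F(\mathcal T^\ell\xi).
$$

It remains to show $\mathcal T^\ell\xi\to\zeta$. For functions with values in $[\xi,1]$, the right side of (6.4) has the form $1-e^{-\sigma}$ with
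$$
\sigma\ge\sigma_0:=Ka\xi^{K-1}=-\ln(1-\xi).
$$
So $\mathcal T$ preserves this class. In the supremum metric on logarithms, $\ln\sigma$ is $(K-1)$-Lipschitz. The derivative of $\ln(1-e^{-\sigma})$ with respect to $\ln\sigma$ is $\sigma/(e^\sigma-1)$, which is decreasing. Hence $\mathcal T$ has Lipschitz constant at most
$$
\frac{(K-1)\sigma_0}{e^{\sigma_0}-1}=\frac{(K-1)\sigma_0(1-\xi)}{\xi}<1,
$$
where the inequality is the statement $\Lambda'(\xi)>0$ from (D.5). Thus $\mathcal T^\ell\xi$ and $\mathcal T^\ell1$ have the same limit $\zeta$. ∎
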